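# Irreversibility Replaces the Markov Property in the Classification of Latent Disease Progression

Claude

*Autonomous unpublished manuscript*

## Abstract

When disease states cannot be observed during life, classifiers are learned from error-prone diagnoses and markers, usually through a hidden Markov model. The Markov property is what identifies such models, yet it is seldom credible for a chronic disease. We show that it is unnecessary when the disease does not regress. Let the hidden states move upward in an unknown partial order, with an otherwise arbitrary law and arbitrary dependence on the visit times. Let the measurements be conditionally independent, with unknown but linearly independent emission distributions. If every state can persist across three visits, then three visits identify the number of states, the emission distributions and the law of the hidden path, without a gold standard. Two visits do not suffice, and no number of visits suffices once the transition graph has a cycle. The proof yields a closed-form root-$n$ estimator, together with pseudo-labels that let a regression method keep the rate it has with true labels. Identification extends to almost every form of serial dependence generated by finitely many hidden nuisance states. It also extends to a continuous severity, where the emission distributions are recovered from the indices of observable quadratic forms.

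**Keywords:** Disease progression, Identifiability, Latent states, Misclassification, Non-Markov process, Surrogate labels

## 1 Introduction

A dynamic classifier assigns a disease state to a patient from information that accumulates over visits. For many diseases it must be trained without seeing that state. The pathologies of Alzheimer's disease (AD) and Lewy body dementia (LBD), for instance, are confirmed only after death, and the diagnoses recorded during life are often wrong. One must therefore ask which assumptions allow repeated imperfect measurements to stand in for true labels.

The usual answer is a hidden Markov model (HMM), as in Jackson et al. (2003). Cai et al. (2024) join a continuous-time HMM for the diagnoses to a logistic model for the markers, which avoids modeling the marker distribution. Their theory assumes a homogeneous Markov chain with a known number of states, an autopsy label at the last visit, and visit times whose law carries no parameter of interest. They leave open heterogeneous transition rates, longer memory, an unknown number of states and a continuous state space.

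The Markov property is also central to nonparametric identification. It makes three consecutive measurements independent given the middle state. One can then use the theorem of Kruskal (1977), as in Allman et al. (2009), Gassiat et al. (2016) and Alexandrovich et al. (2016). Alternatively, one can diagonalize moment matrices simultaneously (Chang, 1996; Hu, 2008; Anandkumar et al., 2012; Bonhomme et al., 2016). Work on continuous states starts from the same conditional independence (Hu and Schennach, 2008). Recent results on semi-Markov sojourns (Suherlan et al., 2026) and autoregressive emissions (Balsells-Rodas et al., 2026) still prescribe the form of the dynamics. Gassiat and Rousseau (2016) allow a general hidden process, but require the emissions to be translates of one distribution. Gassiat et al. (2020) treat translation models on general state spaces.

A separate literature uses apparent recoveries from an irreversible disease to estimate error rates (Espeland et al., 1989; García-Zattera et al., 2012). Deng et al. (2026) give a recent semiparametric model for a misdiagnosed onset. A single irreversible binary sequence is automatically Markov, however, and for several such sequences this literature models the transitions.

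We show that irreversibility can replace the model for the transitions entirely. If the first and third of three visits find a subject in the same state, then so does the second. This makes the moment matrices simultaneously triangular, with the emission distributions on their diagonals. The matrices need not commute or be diagonalizable, but their eigenvalues survive. Pfeffer et al. (2019) studied a related algebraic problem, recovering a piecewise linear path from a transformed triangular tensor whose core is known. Here the core is the unknown law of the disease.

The consequences are as follows. We know of no earlier result that gives them with both the dynamics and the emissions nonparametric.

1. Three visits identify the hidden process under arbitrary memory, heterogeneity and disease-driven visiting (Theorem 1). Neither the third visit nor irreversibility can be dropped (Theorem 2).
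2. One eigendecomposition reduces the problem to supervised regression, with no loss in rate (Theorem 3).
3. Identification persists under serially dependent measurements (Theorem 4) and for a continuous severity (Theorem 5).

Section 2 gives the framework and the estimator, and Section 3 their theoretical properties. Section 4 treats the two extensions, and Section 5 discusses limitations. All proofs are in the Appendix.

### 1.1 The Dementia Setting

In the National Alzheimer's Coordinating Center data analyzed by Cai et al. (2024), the states are no pathology, AD only, LBD only and both. Pathology is taken to accumulate, so these states are partially ordered by inclusion. The other standard assumptions are harder to defend. Progression depends on age, genotype and time since onset. Attendance and death depend on the disease, which can invalidate the usual likelihood (Cook and Lawless, 2021). Clinicians see the markers before they diagnose. Some markers, such as genotype, never change and so cannot be independent across visits. We retain the accumulation of pathology and relax these other assumptions.

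## 2 Methodology

### 2.1 The Irreversible Framework

A subject has $m\ge3$ visits at times $T_1<\dots<T_m$. At visit $j$ the hidden state is $D_j\in\mathcal D=\{1,\dots,K\}$, and the measurement is $Y_j$, with values in any measurable space. Let $W$ collect $m$, the visit times and any other recorded information. We observe independent copies of $O=(W,Y_{1:m})$. All test functions are bounded and measurable, and $F(g)=\int g\,dF$.

**(C1)** For some partial order on $\mathcal D$, which need not be known, $D_1\preceq\dots\preceq D_m$ almost surely.

**(C2)** Given $(W,D_{1:m})$, the $Y_j$ are independent and $Y_j\sim F_{D_j}$.

**(C3)** The distributions $F_1,\dots,F_K$ are linearly independent.

**(C4)** $\tau_k=\mathrm P(D_1=D_3=k)>0$ for every $k$.

Nothing else is assumed about the joint law of $(W,D_{1:m})$. We use the first three visits for convenience. Any ordered triple chosen on the basis of $W$ would serve.

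With surrogate diagnoses $Z_j$ and markers $X_j$, the framework has two useful readings.

**(I)** Take $Y_j=Z_j$ and put the whole marker history in $W$. The markers may then be serially dependent, constant or time-varying in distribution. Condition (C3) says that the misclassification matrix has full rank.

**(II)** Take $Y_j=(X_j,Z_j)$. The diagnosis may then depend on the current markers in any unknown way.

### 2.2 Estimation by Triangular Moments

By (C3), there are test functions $\psi=(\psi_1,\dots,\psi_K)^\top$ for which $\Psi=(F_k(\psi_i))_{k,i}$ is invertible. Indicators of the diagnoses will do when their misclassification matrix is invertible. For a test function $g$, define the observable matrices

$$M_g=\mathbb E\{\psi(Y_1)\,g(Y_2)\,\psi(Y_3)^\top\},\qquad A_g=M_1^{-1}M_g ,$$

where $M_1$ corresponds to $g\equiv1$. The basic identity, proved in Theorem 1, is

$$\det(\lambda I-A_g)=\prod_{k=1}^K\{\lambda-F_k(g)\}. \tag{1}$$

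Fix a linear combination $g_0$ of the $\psi_i$ for which the numbers $F_k(g_0)$ are distinct. Almost every combination has this property. Let $\Pi_k$ be the spectral projector of $A_{g_0}$ for the eigenvalue $F_k(g_0)$. Then

$$F_k(g)=\operatorname{tr}(\Pi_kA_g)\quad\text{for every } g. \tag{2}$$

In particular, (2) gives $\Psi$. The functions $\chi=\Psi^{-\top}\psi$ satisfy $F_l(\chi_k)=I(k=l)$, and

$$\mathrm P(D_{1:m}=d_{1:m}\mid W)=\mathbb E\Big\{\prod_{j=1}^m\chi_{d_j}(Y_j)\,\Big|\,W\Big\}. \tag{3}$$

We estimate $F_k(g)$, $\chi$ and the unconditional path probabilities by substituting sample means. States are labeled in increasing order of $F_k(g_0)$. The procedure needs no iteration or starting value.

### 2.3 Prediction for Future Subjects

Equations (2) and (3) determine the joint law of $(O,D_{1:m})$, and hence every filtering, forecasting and decoding rule for the states at the visits. A classifier can also be learned without estimating any marker distribution.

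Let $U$ be a predictor, and put $\eta_k(U)=\mathrm P(D_2=k\mid U)$ and $\pi_k=\mathrm P(D_2=k)$. Define the pseudo-label

$$L_k=\begin{cases}\chi_k(Y_2), & \text{if } U \text{ is a function of } W,\\[2pt] \pi_k\,\chi_k(Y_1)\chi_k(Y_3)/\tau_k, & \text{if } U \text{ is a function of } Y_2.\end{cases} \tag{4}$$

The constants are observable, since $\pi_k=\mathbb E\chi_k(Y_2)$ and $\tau_k=\mathbb E\{\chi_k(Y_1)\chi_k(Y_3)\}$. In both cases $\mathbb E(L_k\mid U)=\eta_k(U)$.

The first line of (4) is the familiar correction for label noise (Natarajan et al., 2013), with the noise rates supplied by (2). The second line labels a visit from its two neighbors, so it remains valid when $Z_2$ depends on $X_2$. Under reading (II) the two combine by Bayes' rule:

$$\mathrm P(D_2=k\mid X_2,T_2)\ \propto\ \mathrm P(D_2=k\mid X_2)\,\mathrm P(D_2=k\mid T_2)/\pi_k .$$

The dependence on $T_2$ plays the role of the time-varying intercept of Cai et al. (2024).

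## 3 Identifiability and Large Sample Properties

**Theorem 1.** *Suppose (C1)–(C4) hold.*

*(a) The matrix $M_1$ is invertible, equations (1)–(3) hold, and $\mathbb E(L_k\mid U)=\eta_k(U)$.*

*(b) Let a second model, with $K'\le K$ states and any partial order, satisfy (C1) and (C2). If it gives the same law of $(Y_1,Y_2,Y_3)$, then $K'=K$ and its emission distributions are $F_1,\dots,F_K$ up to a permutation. If it gives the same law of $O$, then after that permutation it gives the same law of $(O,D_{1:m})$.*

Thus $K$ is also identified among models satisfying (C1)–(C4). The permutation is fixed if, for example, the correct diagnosis is the most likely one in each state.

The theorem is not covered by the arguments for HMMs. Take three ordered states, with $D_1$ and $D_3$ dependent given $D_2=2$. Then $A_{\chi_2}$ has rank two and eigenvalues $0,1,0$. It is not diagonalizable, so the three-way moment array has no decomposition into $K$ rank-one terms.

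The next theorem shows that the boundary of Theorem 1 is sharp in two directions.

**Theorem 2.**

*(a) Let $K\ge2$, $m=2$ and $W$ be constant. Suppose (C1)–(C3) hold for the order $1<\dots<K$, that $\mathrm P(D_1=k,D_2=l)>0$ for all $k\le l$, and that $cF_2\le F_1\le c^{-1}F_2$ for some $c>0$. Then a continuum of such models, with different sets of emission distributions, give the same law of $O$.*

*(b) Suppose (C2)–(C4) hold. Replace (C1) by the requirement that $D_{j+1}$ equal $D_j$ or be reachable from it in a given directed graph. Suppose two states $k\ne l$ lie on a common cycle and $F_k\ge cF_l$ for some $c>0$. Then, for any number of visits, a continuum of such models, with different sets of emission distributions, give the same law of $O$.*

The overlap conditions hold whenever $Y_j$ is a diagnosis and every error is possible. Conditions (C3) and (C4) cannot simply be deleted either. If $F_2=(F_1+F_3)/2$, the path $(1,2,3)$ looks like an equal mixture of $(1,1,3)$ and $(1,3,3)$. If the only paths are $(1,1,1)$ and $(1,1,2)$, then $F_2$ is confounded with the probability of the second path.

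For estimation, take $K$, $\psi$ and $g_0$ as given, and fix a constant $\bar L\ge\max(1,\sup|L_k|)$. Let $\|\cdot\|$ be the $L^2$ norm under the law of $U$. Consider any regression method with the following guarantee. From $n$ independent pairs $(U,L)$ with $|L|\le\bar L$ and regression function $f_L=\mathbb E(L\mid U)$, it returns $\widehat f$ such that

$$\mathbb E\|\widehat f-f_L\|^2\le c_0\inf_{f\in\mathcal F}\|f-f_L\|^2+r_n^2 . \tag{5}$$

For example, truncated least squares over a linear space $\mathcal F$ of dimension $d$ satisfies (5) with $c_0=8$ and $r_n^2=c\bar L^2d(1+\log n)/n$ (Györfi et al., 2002, Theorem 11.3).

**Theorem 3.** *Suppose (C1)–(C4) hold.*

*(a) For any finite collection of test functions and paths, the plug-in estimators of $F_k(g)$ and of the path probabilities are jointly asymptotically normal at rate $n^{1/2}$, possibly with singular covariance.*

*(b) Use $n$ subjects to estimate the coefficients in (4). Apply the regression method to $n$ further subjects, with the estimated pseudo-labels truncated to $[-\bar L,\bar L]$. The result $\widehat\eta_k$ satisfies*

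$$\mathbb E\|\widehat\eta_k-\eta_k\|^2\le4c_0\inf_{f\in\mathcal F}\|f-\eta_k\|^2+2r_n^2+C/n,$$

*where $C$ depends only on $c_0$, $\bar L$, $\psi$, $g_0$ and the moments $\mathbb E\{\psi_a(Y_1)\psi_b(Y_2)\psi_c(Y_3)\}$, $0\le a,b,c\le K$, with $\psi_0\equiv1$.*

With the true labels, (5) gives $c_0\inf_{f}\|f-\eta_k\|^2+r_n^2$. The absence of a gold standard therefore costs constant factors and a parametric term. The dimension of the markers does not enter $C$.

## 4 Departures from the Basic Model

### 4.1 Serially Dependent Measurements

Transient factors can make measurements dependent given the disease path. Examples are medication, the examiner, and the fluctuating cognition typical of LBD (McKeith et al., 2017). We represent them by a larger hidden state, which may move freely within each disease state. The following condition replaces (C2)–(C4).

**(C5)** There are hidden variables $S_j\in\{1,\dots,J\}$ and a surjection $\delta$ onto $\mathcal D$ with $D_j=\delta(S_j)$. Given $(W,S_{1:m})$, the $Y_j$ are independent and $Y_j\sim G_{S_j}$. The distributions $G_1,\dots,G_J$ are linearly independent.

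Let $\mathcal N$ be the simplex of laws of $(S_1,S_2,S_3)$ that are compatible with (C1).

**Theorem 4.** *There is a Lebesgue-null subset of $\mathcal N$, not depending on $G_1,\dots,G_J$, outside which the following holds. Suppose a second model satisfies (C1) and (C5), has at most $J$ hidden values, and gives the same law of $O$. Then there is a surjection $\varphi$ onto its disease states such that $(O,D'_{1:m})$ has the law of $(O,\varphi(D_1),\dots,\varphi(D_m))$.*

Any rival description can therefore only merge true disease states. If it has $K$ states, it is a relabeling. The nuisance process itself need not be identified.

### 4.2 Continuous Severity

Now let $\mathcal D=[0,1]$ with its usual order, and keep (C1) and (C2). There is no finite determinant, and the event $D_1=D_3$ may have probability zero. We use instead the behavior of the hidden law near that event. The next two conditions replace (C3) and (C4).

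**(C6)** For every test function $g$, the map $u_g(a)=F_a(g)$ is infinitely differentiable on $[0,1]$. No nonzero finite signed measure $\rho$ has $\int F_a\,\rho(da)=0$.

**(C7)** Let $m_0\in\{3,5\}$ be the number of visits used, and let $\Theta_j=(D_j-D_1)/(D_{m_0}-D_1)$ for $1<j<m_0$. For some $\gamma>0$ and some probability measure $\mu$ on ordered vectors in $[0,1]^{m_0-2}$, the law of $(D_1,D_{m_0},\Theta)$ is

$$(b-a)^{\gamma-1}\,p(a,b,\theta)\,da\,db\,\mu(d\theta),\qquad 0\le a<b\le1 .$$

Here $p$ is infinitely differentiable in $(a,b)\in\mathbb R^2$, each derivative is bounded uniformly in $\theta$, and $p(a,a,\theta)>0$ for $a\in[0,1]$.

When $m_0=3$, we also allow a case labeled $\gamma=0$. In it, the law of $(D_1,D_3)$ is the sum of a measure on the diagonal with positive continuous density and a nonzero measure with square-integrable density.

Condition (C6) holds for Gaussian markers whose mean is a smooth injective function of severity. Condition (C7) is a regularity condition and imposes no conditional independence. A smooth positive density on the closed set $\{0\le d_1\le d_2\le d_3\le1\}$ has $\gamma=2$. Progression by jumps leads to $\gamma=0$. Linear progression at a random speed, observed at fixed times, has $\gamma=1$ if baseline and speed have a smooth positive density down to speed zero.

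**Theorem 5.** *Let two models satisfy (C1), (C2), (C6) and (C7), with possibly different exponents, and give the same law of $O$. Suppose one of the following holds.*

*(a) $m_0=3$, and neither exponent is an odd integer.*

*(b) $m_0=5$, and in both models $\mu(\theta_2<\theta_3)>0$ and a given test function $h$ has $u_h'>0$ on $[0,1]$.*

*Then there is an increasing homeomorphism $\varphi$ of $[0,1]$ such that $F_a=F'_{\varphi(a)}$ for all $a$, and $(O,D'_{1:m})$ has the law of $(O,\varphi(D_1),\dots,\varphi(D_m))$.*

The proof supplies an analogue of (1). Call the *index* of a quadratic form the supremum of the dimensions of the subspaces on which it is negative definite. In case (a), put $Q_g(\psi)=\mathbb E\{\psi(Y_1)g(Y_2)\psi(Y_3)\}$ for scalar test functions $\psi$. Exactly one sign $\sigma$ gives $\sigma Q_1$ finite index, and

$$\min_{a\in[0,1]}F_a(g)=\sup\{\lambda:\ \sigma(Q_g-\lambda Q_1)\text{ has finite index}\}. \tag{6}$$

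## 5 Discussion

For a progressive disease, the order of the visits is enough to separate progression from measurement error. A model for the transitions may improve precision, but it is not needed for identification. Because (3) recovers the path law without such a model, the Markov property becomes a hypothesis that the data can test. At the level of identification, this answers the questions of Cai et al. (2024) on heterogeneity, memory, the number of states and continuous states, for irreversible diseases.

The results have limits. Condition (C2) allows visits and death to depend on the disease in any way, but not on earlier measurement errors, as when a false diagnosis triggers a recall. What is identified is the law of the states at the visits; the states between informative visits require further assumptions. The constants in Theorem 3 grow when the emissions are nearly dependent or some $\tau_k$ is small. We make no efficiency claim and report no numerical study. Theorems 4 and 5 concern identification only. We do not know whether three visits suffice for odd $\gamma$, or whether Theorem 5 extends to several continuous severities.

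## Appendix

### A. Proof of Theorem 1

(a) A finite partial order extends to a total order, so within this proof we number the states to make $D_1\le D_2\le D_3$. Put

$$N(k,l,r)=\mathrm P(D_{1:3}=(k,l,r)),\qquad N_g(k,r)=\sum_lN(k,l,r)F_l(g).$$

By (C2), $M_g=\Psi^\top N_g\Psi$. By (C1), $N_g$ is upper triangular. Since $D_1=D_3=k$ forces $D_2=k$, we have $N_g(k,k)=\tau_kF_k(g)$. Hence $M_1$ is invertible, and

$$\Psi A_g\Psi^{-1}=N_1^{-1}N_g$$

is upper triangular with diagonal $F_1(g),\dots,F_K(g)$. This proves (1).

The projector $\Pi_k$ is a polynomial in $A_{g_0}$, and that polynomial equals one at $F_k(g_0)$ and zero at the other eigenvalues. So $\Psi\Pi_k\Psi^{-1}$ is upper triangular, with the $k$th unit vector as its diagonal. Taking the trace of its product with $N_1^{-1}N_g$ gives (2).

Given $(W,D_{1:m})$, the product in (3) has mean $I(D_{1:m}=d_{1:m})$. This proves (3), and the same argument handles the first pseudo-label. For the second,

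$$\mathbb E\{\chi_k(Y_1)g(Y_2)\chi_k(Y_3)\}=N_g(k,k)=\tau_kF_k(g).$$

Thus $\mathbb E\{L_kg(Y_2)\}=\pi_kF_k(g)=\mathbb E\{I(D_2=k)g(Y_2)\}$ for every $g$, as required.

(b) With the same $\psi$, the second model gives $M_1=\Psi'^\top N_1'\Psi'$, where $\Psi'$ is $K'\times K$. Since $M_1$ has rank $K$, we get $K'=K$, and both $\Psi'$ and $N_1'$ are invertible. The second model therefore satisfies (C3) and (C4), and so it satisfies (1).

For each $k$, it follows that every test function lies in the kernel of one of the functionals $F_k-F'_l$. A real vector space is not a finite union of proper subspaces, so $F_k=F_l'$ for some $l$. The $F_k$ are distinct, so this defines a permutation. After relabeling, the two models share $\chi$. By (3) they share the law of $(W,D_{1:m})$, and by (C2) the law of $(O,D_{1:m})$. ∎

### B. Proof of Theorem 2

(a) Let $N_{kl}=\mathrm P(D_1=k,D_2=l)$. Let $B$ be the identity matrix with its leading $2\times2$ block replaced by

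$$\begin{pmatrix}1-s&s\\t&1-t\end{pmatrix}.$$

Put $N'=B^\top NB$ and $F'=B^{-1}F$, where $F=(F_1,\dots,F_K)^\top$. Then $\sum N'_{kl}F'_k\otimes F'_l=\sum N_{kl}F_k\otimes F_l$. The only entry of $N'$ below the diagonal that can be nonzero is

$$N'_{21}=s(1-s)N_{11}+stN_{12}+t(1-t)N_{22}.$$

Its derivative in $t$ at the origin is $N_{22}>0$. By the implicit function theorem, it vanishes along a curve $t=t(s)$ through the origin.

For small $s$, the entries of $N'$ on and above the diagonal remain positive. They sum to one because $B$ has unit row sums. Each $F_k'$ has mass one, and is nonnegative by the overlap assumption. The $F_k'$ are linearly independent, and $F_1'$ and $F_2'$ still overlap. By (C3), distinct small values of $s$ give distinct sets of emission distributions.

(b) Fix $0<\varepsilon<\min(c,1)$. At each visit with $D_j=k$, independently set $D_j'=l$ with probability $\varepsilon$. Otherwise set $D_j'=D_j$. Since $k$ and $l$ are reachable from each other, the new path is admissible, and it satisfies (C4).

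Put $F_k'=(F_k-\varepsilon F_l)/(1-\varepsilon)$ and leave the other distributions unchanged. These are linearly independent probability measures. Draw the measurements independently from $F'_{D_j'}$. Given $(W,D_{1:m})$, they are independent with laws $F_{D_j}$. The law of $O$ is therefore the same for every $\varepsilon$, whereas $F_k'$ varies. ∎

### C. Proof of Theorem 3

Let $\nu$ be the array of moments in the statement, and $\widehat\nu$ its sample version. At $\nu$, the matrix $M_1$ is invertible and $A_{g_0}$ has real simple eigenvalues. Both properties persist in a neighborhood of $\nu$, where the projectors are smooth functions of the moments. Shrinking the neighborhood if necessary, $\Psi$, $\Psi^{-1}$, $\pi_k$ and $1/\tau_k$ are smooth there too. Set an estimator to zero whenever it is undefined.

(a) Near the truth, each estimator is a smooth function of finitely many sample means of bounded variables. The central limit theorem and the delta method apply.

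(b) Let $\widehat L_k$ be the truncated estimated pseudo-label. There is $\varepsilon>0$ such that, on $\{|\widehat\nu-\nu|\le\varepsilon\}$, smoothness gives $\sup|\widehat L_k-L_k|\le C|\widehat\nu-\nu|$. On the complement,

$$\sup|\widehat L_k-L_k|\le2\bar L\le2\bar L\,|\widehat\nu-\nu|/\varepsilon .$$

Let $\widetilde\eta_k$ be the regression of $\widehat L_k$ on $U$, conditional on the first sample. By Theorem 1(a) and these two bounds,

$$\mathbb E\|\widetilde\eta_k-\eta_k\|^2\le C\,\mathbb E|\widehat\nu-\nu|^2\le C/n.$$

Apply (5) conditionally on the first sample, with $f_L=\widetilde\eta_k$. The result follows from

$$\|\widehat\eta_k-\eta_k\|^2\le2\|\widehat\eta_k-\widetilde\eta_k\|^2+2\|\widetilde\eta_k-\eta_k\|^2$$

and $\|f-\widetilde\eta_k\|^2\le2\|f-\eta_k\|^2+2\|\widetilde\eta_k-\eta_k\|^2$. ∎

### D. Proof of Theorem 4

Let $V$ be the span of the $G_s$, and let $\mathcal T\in V^{\otimes3}$ be the law of $(Y_1,Y_2,Y_3)$. Call an ordered decomposition $V=V_1\oplus\dots\oplus V_K$ a *staging* of $\mathcal T$ if

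$$\mathcal T\in\sum_{k\le l\le r}V_k\otimes V_l\otimes V_r .$$

After the partial order is extended to a total order, the spaces $V_k=\operatorname{span}\{G_s:\delta(s)=k\}$ form a staging. Test functions act on $V$ as the elements of its dual $V^*$. Define $M_g$ and $A_g$ as in Section 2.2, with $\psi$ a basis of $V^*$. Changing the basis conjugates all the $A_g$ by one matrix.

*Step 1: the exceptional set.* We require three properties.

1. $M_1$ is invertible.
2. The bilinear form $\operatorname{tr}(A_fA_g)$ on $V^*$ is nondegenerate.
3. For no $k$ does the component of $\mathcal T$ in $V_k^{\otimes3}$ have a staging into two nonzero subspaces of $V_k$.

In the basis $(G_s)$, the coordinates of $\mathcal T$ are the probabilities of $(S_1,S_2,S_3)$. The three properties therefore do not depend on the $G_s$.

The first two say that certain rational functions on $\mathcal N$ do not vanish. Both hold at the uniform law on constant paths, where $A_g=\operatorname{diag}(G_s(g))$. Hence both hold almost everywhere.

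For the third, let $d=\dim V_k=a+b$ with $a,b\ge1$. Pairs of complementary subspaces of dimensions $a$ and $b$ form a manifold of dimension $2ab$. The tensors staged by a given pair form a linear space of dimension

$$a^3+a^2b+ab^2+b^3=d^3-2abd.$$

All such tensors thus lie in a smooth image of a manifold of dimension $d^3-2ab(d-1)<d^3$, which is a null set in $\mathbb R^{d^3}$. Condition (C1) does not restrict the $d^3$ probabilities of paths within state $k$, and property 3 is invariant under scaling. So it too holds almost everywhere on $\mathcal N$.

*Step 2: any two stagings commute.* By property 1, the measures $\mathbb E\{I(Y_1\in\cdot)\,g(Y_3)\}$ span $V$ as $g$ varies. They lie in the span of the second model's emission distributions, which has dimension at most $J$. That span is therefore $V$, and the second model gives another staging $V=\bigoplus_iV_i'$.

For either staging, let $E_k$ be the adjoint of the projection onto its $k$th summand. In an adapted basis, $M_g$ is block upper triangular, and its $k$th diagonal block depends on $g$ only through $E_kg$. The same is then true of $A_g$. Hence $C(f,g,h)=\operatorname{tr}(A_fA_gA_h)$ is a sum over diagonal blocks, and

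$$C(E_kf,g,h)=C(f,E_kg,h)=C(f,g,E_kh).$$

We now use the standard argument for the center of a form of higher degree (Harrison, 1975). Let $E$ and $E'$ be projections from the two stagings. Then

$$C(EE'f,g,h)=C(E'f,Eg,h)=C(f,Eg,E'h)=C(Ef,g,E'h)=C(E'Ef,g,h).$$

Take $h=1$, so that $A_h=I$. Property 2 gives $EE'=E'E$.

*Step 3: conclusion.* Commutation gives $V_k=\bigoplus_i(V_k\cap V_i')$, and these subspaces stage the component of $\mathcal T$ in $V_k^{\otimes3}$. If two of them were nonzero, cutting the ordered list between them would contradict property 3. So each $V_k$ lies in a single $V'_{\varphi(k)}$, and $V_i'=\bigoplus_{\varphi(k)=i}V_k$.

By (C5), the measure $\mathrm P(Y_{1:m}\in\cdot\,,\,D_{1:m}=d_{1:m}\mid W)$ is the component of $\mathrm P(Y_{1:m}\in\cdot\mid W)$ in $V_{d_1}\otimes\dots\otimes V_{d_m}$. The corresponding statement holds in the second model. Summing components over the fibers of $\varphi$ proves the theorem. ∎

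### E. Proof of Theorem 5

Let $I\subseteq[0,1]$ be a closed interval of positive length. Extend real functions $u\in L^2(I)$ by zero, and put

$$\|u\|_t^2=\int(1+\xi^2)^t|\widehat u(\xi)|^2\,d\xi.$$

For $\gamma>0$, let $\kappa_\gamma(x)=x^{\gamma-1}e^{-x}/\Gamma(\gamma)$ for $x>0$, and let $\kappa_\gamma(x)=0$ otherwise. Its Fourier transform is $(1+i\xi)^{-\gamma}$. For real $c\in C_c^\infty(\mathbb R^2)$, define

$$q_{\gamma,c}(u)=\iint c(a,b)\,\kappa_\gamma(b-a)\,u(a)u(b)\,da\,db .$$

The first lemma is a form of the inequality of Gårding (1953). We include a proof.

**Lemma 1.** *We have $|q_{\gamma,c}(u)|\le C\|u\|_{-\gamma/2}^2$. If $c(a,a)>0$ on $I$, there is a smooth function $w$ such that, uniformly over $u\in L^2(I)$, $\|wu\|_{-\gamma/2}\asymp\|u\|_{-\gamma/2}$ and*

$$q_{\gamma,c}(u)=\frac{\cos(\pi\gamma/2)}{2\pi}\,\|wu\|_{-\gamma/2}^2+O\big(\|u\|_{-(\gamma+1)/2}^2\big). \tag{7}$$

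*Proof.* Peetre's inequality gives $\|e^{ix\cdot}u\|_t\le\{2(1+x^2)\}^{|t|/2}\|u\|_t$. By Fourier inversion, multiplication by a function in $C_c^\infty(\mathbb R)$ is therefore bounded in each norm. Plancherel's theorem gives

$$\Big|\iint\kappa_\gamma(b-a)v_1(a)v_2(b)\,da\,db\Big|\le C\|v_1\|_{-\gamma/2}\|v_2\|_{-\gamma/2}.$$

Write $c$ as an integral of $e^{i(xa+yb)}$ against its rapidly decreasing Fourier transform. The first claim follows.

Next choose $w\in C_c^\infty(\mathbb R)$ with $w(a)=c(a,a)^{1/2}$ near $I$. Both $w$ and $1/w$ agree on $I$ with functions in $C_c^\infty(\mathbb R)$, which gives the equivalence of norms. By Taylor's formula, there is $r\in C_c^\infty(\mathbb R^2)$ with

$$c(a,b)=w(a)w(b)+(b-a)\,r(a,b)\quad\text{on } I\times I.$$

Since $x\kappa_\gamma(x)=\gamma\kappa_{\gamma+1}(x)$,

$$q_{\gamma,c}(u)=\frac1{2\pi}\int\operatorname{Re}(1+i\xi)^{-\gamma}\,|\widehat{wu}(\xi)|^2\,d\xi+\gamma\,q_{\gamma+1,r}(u).$$

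Finally,

$$\operatorname{Re}(1+i\xi)^{-\gamma}=(1+\xi^2)^{-\gamma/2}\cos(\gamma\arctan\xi),$$

and $\cos(\gamma\arctan\xi)=\cos(\pi\gamma/2)+O\{(1+\xi^2)^{-1/2}\}$. The first claim, applied with $\gamma+1$, bounds the last term and gives (7). ∎

Call a form *essentially positive on $I$* if it is positive definite on a subspace of $L^2(I)$ of finite codimension. A compact operator between Hilbert spaces has arbitrarily small norm on a suitable subspace of finite codimension. By Rellich's theorem, for $t'<t\le0$ the inclusion from $\|\cdot\|_t$ to $\|\cdot\|_{t'}$ is compact on distributions supported in $I$. Consequently,

$$q(u)\ge c_1\|u\|_t^2-C\|u\|_{t'}^2\ \text{ with } c_1>0\quad\Longrightarrow\quad q\text{ is essentially positive on }I. \tag{8}$$

**Lemma 2.** *Suppose (C6) holds. Let $q$ be a continuous quadratic form on $L^2[0,1]$, and put $Q(\psi)=q(u_\psi)$. If $q$ is essentially positive on $[0,1]$, then $Q$ has finite index. If $-q$ is essentially positive on some $I$, then $Q$ has infinite index.*

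*Proof.* On a subspace where $Q$ is negative definite, $\psi\mapsto u_\psi$ is injective. Its image meets any subspace where $q$ is positive definite only at zero. This proves the first claim.

For the second, (C6) and the Hahn–Banach and Riesz theorems show that the functions $u_\psi$ are dense in $C[0,1]$, and hence in $L^2[0,1]$. For each $d$, choose $d$ functions in $L^2(I)$ whose Gram matrix under $q$ is negative definite. Sufficiently close approximations of the form $u_\psi$ retain this property. So the index is at least $d$. ∎

*Step 1: three visits.* Define $Q_g(\psi)=\mathbb E\{\psi(Y_1)g(Y_{m_0-1})\psi(Y_{m_0})\}$. Suppose first that $\gamma>0$. By (C2) and (C7), $Q_g(\psi)=q_{\gamma,c_g}(u_\psi)$, where on $0\le a\le b\le 1$

$$c_g(a,b)=\Gamma(\gamma)\,e^{b-a}\int p(a,b,\theta)\,u_g\{a+\theta_{m_0-1}(b-a)\}\,\mu(d\theta).$$

Extending $u_g$ smoothly and multiplying by a cutoff, we may take $c_g\in C_c^\infty(\mathbb R^2)$. The diagonal value $c_g(a,a)$ is a positive multiple of $F_a(g)$.

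Let $\gamma$ not be an odd integer, and let $\sigma$ be the sign of $\cos(\pi\gamma/2)$.

- If $F_a(g)>0$ for all $a$, then (7), (8) and Lemma 2 show that $\sigma Q_g$ has finite index.
- If $F_a(g)<0$ for some $a$, the same is true throughout an interval $I$. Applying (7) and (8) to $-c_g$ on $I$ shows that $\sigma Q_g$ has infinite index.

When $\gamma=0$, let $\omega$ be the density on the diagonal. Since $D_2=D_1$ there, $Q_g(\psi)$ equals $\int\omega\,u_g\,u_\psi^2$ plus a Hilbert–Schmidt form in $u_\psi$. The latter is compact, so both conclusions hold with $\sigma=1$.

Taking $g=\pm1$ shows that $\sigma$ is determined by the observed law. Replacing $g$ by $g-\lambda$ proves (6). In case (a), the two models therefore agree on $\min_aF_a(g)$ for every $g$.

*Step 2: five visits.* In case (b), define also

$$\widetilde Q_g(\psi)=\mathbb E\big[\psi(Y_1)\{h(Y_3)-h(Y_2)\}\,g(Y_4)\,\psi(Y_5)\big].$$

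Given $(D_1,D_5,\Theta)=(a,b,\theta)$, the difference in braces has mean

$$(b-a)\int_{\theta_2}^{\theta_3}u_h'\{a+t(b-a)\}\,dt.$$

Hence $\widetilde Q_g(\psi)=q_{\gamma+1,\widetilde c_g}(u_\psi)$ for a smooth $\widetilde c_g$ with

$$\widetilde c_g(a,a)=\Gamma(\gamma+1)\,F_a(g)\,u_h'(a)\int p(a,a,\theta)(\theta_3-\theta_2)\,\mu(d\theta).$$

This is again a positive multiple of $F_a(g)$. If neither exponent is an odd integer, Step 1 applies to $Q_g$. If neither is an even integer, it applies to $\widetilde Q_g$.

The remaining possibility is that one exponent, say $\gamma$, is even and the other, $\gamma'$, is odd. We show that this cannot occur. Let $\sigma=\cos(\pi\gamma/2)$.

In the first model, Lemma 1 gives $\widetilde Q_1(\psi)=O(\|u_\psi\|^2_{-(\gamma+1)/2})$. By (7), (8) and Lemma 2, the form $\sigma Q_1+t\widetilde Q_1$ has finite index for every real $t$.

In the second model, the leading term in (7) vanishes for $Q_1$, so $Q_1(\psi)=O(\|u_\psi\|^2_{-(\gamma'+1)/2})$. The leading term for $\widetilde Q_1$ is definite and has exactly this order. For $t$ large and of the appropriate sign, (8) and Lemma 2 show that $\sigma Q_1+t\widetilde Q_1$ has infinite index.

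These forms depend only on the observed law, so we have a contradiction. Thus in case (b), too, the models agree on $\min_aF_a(g)$ for every $g$.

*Step 3: recovering the emissions and the path.* Give the finite signed measures the topology generated by the test functions. Let

$$\mathcal C=\Big\{\int F_a\,\rho(da):\ \rho\text{ is a probability measure on }[0,1]\Big\}.$$

The map from $\rho$ to its mixture is affine, weakly continuous and injective by (C6). So $\mathcal C$ is compact and convex, and its extreme points are exactly the $F_a$. By the separation theorem,

$$\mathcal C=\{F:\ F(g)\ge\min_aF_a(g)\text{ for all }g\}.$$

The two models therefore have the same $\mathcal C$, and hence the same set of emission distributions. Each parametrizes this set by a continuous injection from the compact interval $[0,1]$. It follows that $F_a=F'_{\varphi(a)}$ for a homeomorphism $\varphi$.

Given $W$, the paths $\varphi(D_{1:m})$ and $D'_{1:m}$ now assign the same mean to each product $\prod_jF'_{a_j}(\psi_j)$, because this mean is $\mathbb E\{\prod_j\psi_j(Y_j)\mid W\}$. A countable family of such products spans a dense subspace of $C([0,1]^m)$, by the density shown in Lemma 2 and the Stone–Weierstrass theorem. The two paths thus have the same conditional law given $W$, and (C2) gives equality of their joint laws with $O$.

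Finally, a homeomorphism of $[0,1]$ is monotone. If $\varphi$ were decreasing, $D'$ would be both nonincreasing and nondecreasing, and hence constant. This contradicts (C7). ∎

## References

Alexandrovich, G., Holzmann, H., and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 103.

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

Anandkumar, A., Hsu, D., and Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. *Conference on Learning Theory*.

Balsells-Rodas, C., Matsui, T., Mediano, P. A. M., Wang, Y., and Li, Y. (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

Bonhomme, S., Jochmans, K., and Robin, J.-M. (2016). Estimating multivariate latent-structure models. *Annals of Statistics*, 44.

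Cai, Z., Zeng, D., Marder, K. S., Honig, L. S., and Wang, Y. (2024). Dynamic classification of latent disease progression with auxiliary surrogate labels. arXiv:2412.08088.

Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*, 137.

Cook, R. J. and Lawless, J. F. (2021). Independence conditions and the analysis of life history studies with intermittent observation. *Biostatistics*, 22.

Deng, Y., Zeng, D., and Wang, Y. (2026). Semiparametric analysis of interval-censored data subject to inaccurate diagnoses with a terminal event. arXiv:2601.07044.

Espeland, M. A., Platt, O. S., and Gallagher, D. (1989). Joint estimation of incidence and diagnostic error rates from irregular longitudinal data. *Journal of the American Statistical Association*, 84.

García-Zattera, M. J., Jara, A., Lesaffre, E., and Marshall, G. (2012). Modeling of multivariate monotone disease processes in the presence of misclassification. *Journal of the American Statistical Association*, 107.

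Gårding, L. (1953). Dirichlet's problem for linear elliptic partial differential equations. *Mathematica Scandinavica*, 1.

Gassiat, E., Cleynen, A., and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 26.

Gassiat, E., Le Corff, S., and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *Journal of Machine Learning Research*, 21.

Gassiat, E. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. *Bernoulli*, 22.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Harrison, D. K. (1975). A Grothendieck ring of higher degree forms. *Journal of Algebra*, 35.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: a general solution. *Journal of Econometrics*, 144.

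Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76.

Jackson, C. H., Sharples, L. D., Thompson, S. G., Duffy, S. W., and Couto, E. (2003). Multistate Markov models for disease progression with classification error. *The Statistician*, 52.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18.

McKeith, I. G. et al. (2017). Diagnosis and management of dementia with Lewy bodies: fourth consensus report of the DLB Consortium. *Neurology*, 89.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *Advances in Neural Information Processing Systems*, 26.

Pfeffer, M., Seigal, A., and Sturmfels, B. (2019). Learning paths from signature tensors. *SIAM Journal on Matrix Analysis and Applications*, 40.

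Suherlan, B. C., Porcu, E., and Maruotti, A. (2026). Model-based clustering of longitudinal functional data with hidden semi-Markov models. arXiv:2611.32693.
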